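# A short proof of the Roberts–Rosenthal minorization bounds for diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the minorization bounds of Roberts and Rosenthal (1996) for non-explosive diffusions $dX_t=\mu(X_t)dt+dB_t$ with locally Lipschitz drift. The proof is an induction over the steps of the Euler scheme, and uses no stochastic calculus. A single estimate gives pseudo-small sets in every dimension and small sets in dimension one. It also halves the error terms of the original multi-dimensional bound. We add short proofs of the accompanying convergence bounds, one of which needs a correction.

**Keywords.** Diffusion, minorization condition, pseudo-small set, reflection principle, Euler scheme.

**AMS Subject Classification.** 60J25, 60J60.

## 1. Introduction.

The subject of this note is the explicit computation of minorization constants for diffusions, and the convergence rates which follow from them.

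Roberts and Rosenthal (1996), henceforth RR, bounded the distance of a Markov process from stationarity in terms of return times and a minorization constant $\epsilon$. Their central results, Theorems 7 and 9, compute $\epsilon$ for a diffusion with unit diffusion coefficient from bounds on its drift over a box. In one dimension they construct a coalescing family of diffusions. In higher dimensions they use coupling by reflection (Lindvall and Rogers, 1986; Chen and Li, 1989), which remains the standard method. It requires solving a coupled S.D.E. whose coefficients are singular on the diagonal, recognizing stochastic integrals as Brownian motions, applying Itô's formula to the distance, and comparing with auxiliary diffusions.

We obtain both theorems (Theorem 3) without any of these steps. The work is done by one inequality for the Euler chain (Lemma 4), proved by induction from the reflection principle. Its right side is made of the same Brownian crossing probabilities that appear in the final answer. The induction therefore closes by the Markov property, with no integral to evaluate and no error accumulating from step to step. Gronwall's inequality carries the result to the diffusion (Section 3). In one dimension, a qualitative argument extends it from two starting points to the interval between them (Section 4). We recover the constant of RR's Theorem 7 exactly, and that of their Theorem 9 without the factors of 2 on the subtracted terms.

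Several ingredients are borrowed. Reflection of a single Gaussian step was used by Bubley, Dyer and Jerrum (1998), and for Euler chains by Eberle and Majka (2019). The closest works are Durmus and Moulines (2019), who iterate it to bound total variation distances, and De Bortoli and Durmus (2019), who deduce minorization conditions and pass to the diffusion limit. Their estimates rest on Lipschitz or curvature bounds. Durmus et al. (2021) also allow an additive perturbation of the drift, and analyse an auxiliary one-dimensional chain. Propagating a bound on $u(x)-u(y)$ is familiar for parabolic equations (e.g. Andrews and Clutterbuck, 2013). Section 4 uses a special case of Sturm's principle on sign changes, which Evans and Williams (1999) proved probabilistically. Our contribution is the induction hypothesis of Lemma 4, including its treatment of the faces of the box.

For completeness, Section 2 gives short proofs of RR's general convergence bounds. Their Theorem 1 follows in a stronger form. Their Theorems 3 and 8 omit a factor and are false as printed. We prove the corrected statement, and give a counterexample in Section 5. Sections 3 and 4 use only the definitions from Section 2.

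## 2. Convergence bounds from minorization and return times.

Let $\{X_t\}$ be a strong Markov process with transition probabilities $P^t(x,\cdot)$. Write $\|\nu-\nu'\|=\sup_F|\nu(F)-\nu'(F)|$. A set $C$ is $(t,\epsilon)$-*pseudo-small* if for each $x,y\in C$ there is a probability measure $Q_{xy}$ with
$$P^t(x,\cdot)\ge\epsilon Q_{xy}\qquad\text{and}\qquad P^t(y,\cdot)\ge\epsilon Q_{xy}.$$
It is $(t,\epsilon)$-*small* if one measure $Q$ serves for all pairs.

In this section $\pi$ is a stationary distribution and $\delta>0$. Under $\mathbf E_{x,y}$, the processes $X$ and $Y$ are copies started at $x$ and $y$, each strong Markov for a common filtration (for instance, independent copies). As is implicit in RR, the hitting times $\tau_C$ and $\tau_{C\times C}$ are assumed to be stopping times at which the process lies in the set concerned.

**Theorem 1.** *Let $C$ be $(t^*,\epsilon)$-small. Suppose that $\mathbf E_x e^{\delta\tau_C}\le V(x)$ for all $x$, and that $A=\sup_{x\in C}\mathbf E_xV(X_{t^*})<\infty$. Then for $t>0$,*
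$$\Big\|\frac1t\int_0^t\mathbf P(X_s\in\cdot)\,ds-\pi\Big\|\le\frac1t\left(\frac2\epsilon\Big(t^*+\frac{\log A}{\delta}\Big)+\frac{\log \mathbf EV(X_0)+\log\pi(V)}{\delta}\right).$$

This implies RR's Theorem 1, where the $1/t$ on the left is missing through a misprint. Indeed, their condition $\rho:=Ae^{\delta t^*-\delta/r}<1$ says that $t^*+\delta^{-1}\log A<1/r$. Their coefficient of $\mathbf EV(X_0)+\pi(V)$ is $e^{\delta t^*}/(r\rho(1-\rho))$, which is at least $1/\delta$ because $1-\rho\le-\log\rho\le\delta/r$.

For a $(t^*,\epsilon)$-pseudo-small set, let $R_{xy}$ be the product of the two probability measures $(P^{t^*}(z,\cdot)-\epsilon Q_{xy})/(1-\epsilon)$, $z=x,y$. If $\epsilon=1$, take any probability measure.

**Theorem 2.** *Let $C$ be $(t^*,\epsilon)$-pseudo-small. Suppose that $\mathbf E_{x,y}e^{\delta\tau_{C\times C}}\le h(x,y)<\infty$ for all $x,y$, and that $A\ge1$ satisfies $(1-\epsilon)R_{xy}(h)\le A$ for $x,y\in C$. Then for $t>0$, integers $j\ge1$, and $Y_0\sim\pi$,*
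$$\|\mathcal L(X_t)-\pi\|\le(1-\epsilon)^j+e^{-\delta(t-jt^*)}A^{j-1}\,\mathbf Eh(X_0,Y_0).$$

RR's constant $A$ satisfies this hypothesis. Taking $j=[rt]$ gives their Theorems 3 and 8 with $Ae^{\delta t^*}$ in place of $A$. (The case $[rt]=0$ is trivial.)

**Proof of Theorem 1.** Fix a measurable set $F$, and put $g(x)=\int_0^tP^s(x,F)\,ds$. Shifting the window $[0,t]$ by $\sigma$ changes the time spent in $F$ by at most $\sigma$. Hence $|g(x)-\mathbf E_xg(X_\sigma)|\le\mathbf E_x\sigma$ for finite stopping times $\sigma$.

Let $\bar g=|g-Q(g)|$ and $M=\sup_C\bar g\le t$. With $\sigma=\tau_C$, Jensen's inequality gives
$$\bar g\le M+\delta^{-1}\log V.\tag{1}$$
For $x\in C$ take $\sigma=t^*$. The part $\epsilon Q$ of $P^{t^*}(x,\cdot)$ integrates $g-Q(g)$ to zero, and the remainder has mass $1-\epsilon$. So (1) and Jensen's inequality give
$$\bar g(x)\le t^*+(1-\epsilon)M+\delta^{-1}\log A.$$
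Thus $\epsilon M\le t^*+\delta^{-1}\log A$. Now apply (1) to the right side of $|\mathbf Eg(X_0)-t\pi(F)|\le\mathbf E\bar g(X_0)+\pi(\bar g)$. ∎

**Proof of Theorem 2.** Fix $F$. Put $\Delta_t(x,y)=|P^t(x,F)-P^t(y,F)|$ for $t\ge0$, and $\Delta_t=1$ for $t<0$. Let $w_j(t)=A^{j-1}e^{-\delta(t-jt^*)}$. We claim that for all real $t$,
$$\Delta_t\le(1-\epsilon)^j+w_j(t)\quad\text{on }C\times C,\tag{2}$$
$$\Delta_t\le(1-\epsilon)^j+w_j(t)\,h\quad\text{everywhere}.\tag{3}$$
The strong Markov property at $\tau=\tau_{C\times C}$ gives $\Delta_t(x,y)\le\mathbf E_{x,y}\Delta_{t-\tau}(X_\tau,Y_\tau)$, so (2) implies (3).

For $t<t^*$, (2) holds because $w_j(t)\ge1$. For $t\ge t^*$ and $x,y\in C$, cancelling $\epsilon Q_{xy}$ gives
$$\Delta_t(x,y)\le(1-\epsilon)R_{xy}(\Delta_{t-t^*}).$$
This proves (2) for $j=1$, and shows that (3) for $j$ implies (2) for $j+1$. The claim follows by induction, and the theorem by averaging (3) over $(X_0,Y_0)$. ∎

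## 3. Minorizations for diffusions in any dimension.

From now on $X$ is the solution in $\mathbf R^k$ of
$$X_t=x+\int_0^t\mu(X_s)\,ds+B_t,$$
where $B$ is standard Brownian motion. We assume that $\mu$ is locally Lipschitz and that $X$ does not explode. Both properties follow from RR's assumptions.

For a standard real Brownian motion $W$, let
$$H_t(z,m)=\mathbf P\big(W_s+ms\ge z\text{ for some }s\in[0,t]\big).$$
This is non-increasing in $z$, and equals 1 for $z\le0$. For $z\ge0$ and $t>0$, the classical Bachelier–Lévy formula (see Lerche, 1986) evaluates it in terms of the standard normal distribution function:
$$H_t(z,m)=\Phi\Big(\frac{mt-z}{\sqrt t}\Big)+e^{2mz}\,\Phi\Big(\frac{-mt-z}{\sqrt t}\Big).\tag{4}$$

**Theorem 3.** *Let $X$ be as above, and let $C\subseteq\prod_i[\alpha_i,\beta_i]\subseteq S=\prod_i[a_i,b_i]$. Suppose that $c_i\le\mu_i\le d_i$ on $S$ for each $i$. Let $D$ be the Euclidean diameter of $C$, let $L=|d-c|$, and for $t_0>0$ put*
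$$\epsilon=H_{t_0}\Big(\frac D2,-\frac L2\Big)-\sum_{i=1}^k\Big(H_{t_0}(\alpha_i-a_i,-c_i)+H_{t_0}(b_i-\beta_i,d_i)\Big).\tag{5}$$

*(a) If $\epsilon>0$, then $C$ is $(t,\epsilon)$-pseudo-small for every $t\ge t_0$.*

*(b) For every $t>0$, the set $C$ is $(t,\epsilon')$-pseudo-small for some $\epsilon'>0$.*

*(c) If $k=1$ and $C=[\alpha,\beta]$, then (a) and (b) hold with "small" in place of "pseudo-small".*

On substituting (4), part (c) is RR's Theorem 7. Their Theorem 9 is (a) and (b) with the sum in (5) doubled, and so follows as well.

To state the key lemma, index the $2k$ faces of $S$ by their outward unit normals $v$. Put $(b_v,d_v)=(b_i,d_i)$ if $v$ is the $i$th coordinate vector, and $(b_v,d_v)=(-a_i,-c_i)$ if $v$ is its negative. Then $S=\{x:v\cdot x\le b_v\text{ for all }v\}$, and $v\cdot\mu\le d_v$ on $S$. The gap between a pair of points and the face $v$ is
$$g_v(x,y)=b_v-\max(v\cdot x,\,v\cdot y).$$
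Also let
$$G_t(r)=\mathbf P\big(r+2W_s+Ls>0\text{ for all }s\in[0,t]\big)=1-H_t(r/2,-L/2),$$
which is non-decreasing in $r$.

For $\gamma>0$, the Markov property of $W$ at time $\gamma$ gives
$$\mathbf E\,H_t(z-m\gamma-W_\gamma,\,m)\le H_{t+\gamma}(z,m),\tag{6}$$
$$\mathbf E\big[G_t(r+2W_\gamma+L\gamma);\ r+2W_s>0\text{ for all }s\le\gamma\big]\le G_{t+\gamma}(r).\tag{7}$$
In (6), the left side counts only the times in $[\gamma,t+\gamma]$. In (7), we use that $r+2W_s>0$ implies $r+2W_s+Ls>0$.

**Lemma 4.** *Let $Kf(x)=\mathbf Ef(x+\gamma\mu(x)+B_\gamma)$ be the Euler kernel with step $\gamma>0$. For all measurable $f:\mathbf R^k\to[0,1]$, all $x,y\in\mathbf R^k$, and all $n\ge0$,*
$$K^nf(x)-K^nf(y)\le G_{n\gamma}\big(|x-y|+L\gamma\big)+\sum_vH_{n\gamma}\big(g_v(x,y),d_v\big).$$

**Proof.** The case $n=0$ holds because $G_0(r)=1$ for $r>0$. Assume the bound for $u=K^nf$, and consider $Ku$. We may take $x,y\in S$, since otherwise some gap is negative and its term equals 1.

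*The drift.* Put $x'=x+\gamma\mu(x)$ and $y'=y+\gamma\mu(y)$. Write $x'-y'=re$, with $r\ge0$ and $|e|=1$. The bounds on $\mu$ give
$$r\le|x-y|+L\gamma,\qquad g_v(x',y')\ge g_v(x,y)-d_v\gamma.\tag{8}$$

*The noise.* Let $W=e\cdot B$, and consider the mirror-image Brownian motions
$$U_s=x'+B_s,\qquad U'_s=y'+B_s-2W_se.$$
Their difference is $(r+2W_s)e$. Let $\tau$ be its first zero. By the strong Markov property, $u(U_\gamma)$ and $u(U'_\gamma)$ have the same expectation on $\{\tau\le\gamma\}$. Hence
$$Ku(x)-Ku(y)=\mathbf E\big[u(U_\gamma)-u(U'_\gamma);\ \tau>\gamma\big].\tag{9}$$

Before $\tau$ the difference is a positive multiple of $e$, so whichever of $U,U'$ starts ahead in the direction $v$ stays ahead. Let $W^v$ be its displacement in that direction: $W^v=v\cdot(U-x')$ if $v\cdot e\ge0$, and $W^v=v\cdot(U'-y')$ otherwise. The choice is deterministic, so $W^v$ is a standard Brownian motion. On $\{\tau>\gamma\}$ we have
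$$|U_\gamma-U'_\gamma|=r+2W_\gamma,\qquad g_v(U_\gamma,U'_\gamma)=g_v(x',y')-W^v_\gamma.$$

By the induction hypothesis and (8), the right side of (9) is at most
$$\mathbf E\big[G_{n\gamma}(r+2W_\gamma+L\gamma);\ \tau>\gamma\big]+\sum_v\mathbf E\,H_{n\gamma}\big(g_v(x,y)-d_v\gamma-W^v_\gamma,\ d_v\big).$$
Now (6), (7) and $r\le|x-y|+L\gamma$ give the bound for $n+1$. ∎

**Proof of Theorem 3(a) and (b).** Let $\gamma=t_0/n$. Let $Z_j$ be the Euler chain with the same starting point and Brownian increments as $X$. We first recall why $Z_n\to X_{t_0}$ almost surely.

Fix a path of $X$ on $[0,t_0]$. Let $M$ be a Lipschitz constant for $\mu$ on its unit neighbourhood, and let $\omega$ be the modulus of continuity of $s\mapsto\mu(X_s)$. The noise cancels in $\eta_j=|Z_j-X_{j\gamma}|$, so
$$\eta_{j+1}\le(1+M\gamma)\eta_j+\gamma\,\omega(\gamma)\qquad\text{whenever }\eta_j\le1.$$
For large $n$, induction gives $\max_{j\le n}\eta_j\le t_0e^{Mt_0}\omega(\gamma)$, which tends to 0.

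Thus $K^nf\to P^{t_0}f$ pointwise for continuous $f:\mathbf R^k\to[0,1]$. For $x,y\in C$ we have $|x-y|\le D$, and the gaps are at least $\alpha_i-a_i$ and $b_i-\beta_i$ respectively. Since $G_{t_0}$ is continuous, Lemma 4 gives in the limit
$$P^{t_0}f(x)-P^{t_0}f(y)\le1-\epsilon.$$
The supremum over such $f$ is the total variation distance. So the measure $P^{t_0}(x,\cdot)\wedge P^{t_0}(y,\cdot)$ has mass at least $\epsilon$. Normalizing it and applying $P^{t-t_0}$ gives the measure $Q_{xy}$ required in (a).

For (b), choose a new box with $\alpha_i-a_i=b_i-\beta_i=D+1$. The drift is bounded on it, by continuity. By (4), $t_0\log H_{t_0}(z,m)\to-z^2/2$ as $t_0\downarrow0$, for $z\ge0$. Since $D/2<D+1$, the quantity (5) is positive for some $t_0\le t$, and (a) applies. ∎

**Remark.** RR double the sum in (5) because, in several dimensions, the two processes can exchange order in a coordinate. Separating drift from noise shows that this costs nothing. An exchange can occur only in the drift step, and (8) holds regardless of order.

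## 4. One-dimensional diffusions and small sets.

Part (c) of Theorem 3 follows from (a) and (b) by applying the next lemma to the common minorant of the two endpoints.

**Lemma 5.** *Let $X$ be as in Section 3, with $k=1$. If a measure $\nu$ satisfies $\nu\le P^t(\alpha,\cdot)$ and $\nu\le P^t(\beta,\cdot)$, then $\nu\le P^t(x,\cdot)$ whenever $\alpha<x<\beta$.*

**Proof.** Let $J$ be a compact interval, and let $f(z)=(1-m\operatorname{dist}(z,J))^+$ with $m>0$. Suppose that for some $\lambda$,
$$P^tf(x)<\lambda<\min\big(P^tf(\alpha),P^tf(\beta)\big).$$
Run independent copies $X^z$ of the diffusion from $z=\alpha,x,\beta$. Each process $P^{t-s}f(X^z_s)$, $0\le s\le t$, is a bounded martingale. It is continuous, because solutions depend continuously on time and starting point. It avoids $\lambda$ with positive probability, since otherwise optional stopping would make its initial value $\lambda$.

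By independence, with positive probability all three martingales avoid $\lambda$. On this event the middle one stays below $\lambda$ and the other two stay above, so $X^x$ never meets $X^\alpha$ or $X^\beta$. Hence $X^x_t$ lies between $X^\alpha_t$ and $X^\beta_t$. But these two points belong to the interval $\{f>\lambda\}$ and $X^x_t$ does not, which is a contradiction.

Therefore $P^tf(x)\ge\min(P^tf(\alpha),P^tf(\beta))\ge\nu(J)$. Letting $m\to\infty$ gives $P^t(x,J)\ge\nu(J)$. This extends to open sets by countable additivity, and to Borel sets by regularity. ∎

## 5. Examples.

### 5.1. Discretized Langevin diffusions.

If $\mu=\frac12\nabla\log p$ for a positive $C^1$ density $p$, then $K$ is the kernel of the unadjusted Langevin algorithm. Lemma 4 uses only the bounds on $\mu$ over $S$, and puts no restriction on the step size. So, in the notation of Theorem 3, $C$ is $(n,\epsilon_\gamma)$-pseudo-small for the simulated chain whenever $\epsilon_\gamma>0$. Here $\epsilon_\gamma$ is (5) with $t_0=n\gamma$ and with $D+L\gamma$ in place of $D$.

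### 5.2. Why the fixed-time bound needs a correction.

RR's Theorems 3 and 8 assert, for $0<r<1/t^*$, that
$$\|\mathcal L(X_t)-\pi\|\le(1-\epsilon)^{[rt]}+e^{-\delta(t-t^*)}A^{[rt]-1}\,\mathbf Eh(X_0,Y_0).\tag{10}$$
This charges the waiting time $t^*$ once, although every coupling attempt incurs it.

Let a particle move at unit speed around the circle $[0,5/4)$. Each time it completes a lap by returning to 0, it is sent with probability $1/2$ to an absorbing state $\partial$. Then $\pi$ is the point mass at $\partial$, and $C=[1/4,5/4)\cup\{\partial\}$ is $(1,1/2)$-small.

During $[0,1]$ each copy spends time at most $1/4$ outside $C$, so $\tau_{C\times C}\le1/2$. RR's hypotheses therefore hold with $\delta=2$ and $h\equiv A=e$. Take $X_0=0$, $t=20$ and $r=0.9$. The left side of (10) is $2^{-16}$, while the right side is $2^{-18}+e^{-20}<2^{-17}$. Thus (10) fails. The minorization theorems of RR are unaffected.

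## REFERENCES

B. Andrews and J. Clutterbuck (2013), Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. Anal. PDE **6**, 1013–1024.

R. Bubley, M. Dyer and M. Jerrum (1998), An elementary analysis of a procedure for sampling points in a convex body. Random Structures Algorithms **12**, 213–235.

M.F. Chen and S.F. Li (1989), Coupling methods for multidimensional diffusion processes. Ann. Prob. **17**, 151–177.

V. De Bortoli and A. Durmus (2019), Convergence of diffusions and their discretizations: from continuous to discrete processes and back. arXiv:1904.09808.

A. Durmus, A. Eberle, A. Enfroy, A. Guillin and P. Monmarché (2021), Discrete sticky couplings of functional autoregressive processes. arXiv:2104.06771.

A. Durmus and É. Moulines (2019), High-dimensional Bayesian inference via the unadjusted Langevin algorithm. Bernoulli **25**, 2854–2882.

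A. Eberle and M.B. Majka (2019), Quantitative contraction rates for Markov chains on general state spaces. Electron. J. Probab. **24**. arXiv:1808.07033.

S.N. Evans and R.J. Williams (1999), Transition operators of diffusions reduce zero-crossing. Trans. Amer. Math. Soc. **351**, 1377–1389.

H.R. Lerche (1986), Boundary crossing of Brownian motion. Springer-Verlag.

T. Lindvall and L.C.G. Rogers (1986), Coupling of multidimensional diffusions by reflection. Ann. Prob. **14**, 860–872.

G.O. Roberts and J.S. Rosenthal (1996), Quantitative bounds for convergence rates of continuous time Markov processes. Electron. J. Probab. **1**, paper no. 9, 1–21.
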